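# The Price of Certifying Time Warps: A Tight Cube-Root Law for DTW-Robust Anomaly Detection

Claude

*Autonomous unpublished manuscript*

## Abstract

An anomaly detector for time series should ignore small temporal distortions and still notice events that come too late or last too long. We determine, up to constants, how far these requirements conflict for model-agnostic certified defenses under Dynamic Time Warping (DTW). Suppose the attacker warps a series of length $T$ within a window $w$, and the base detector tolerates warps within a window $D$. For $D$ between a constant multiple of $2^{\log^* D}w$ and $T$, the optimal number of detector queries is

$$\exp\Theta\!\left(1+4^{\log^* D}\,w^2T/D^3\right).$$

Certification with constantly many queries therefore costs a timing resolution of order $(4^{\log^*T}w^2T)^{1/3}$, and even the iterated-logarithm factor is tight. The lower bound holds for every adaptive black-box defense. The upper bound comes from a polynomial-time smoothing distribution whose DTW radius approaches the Gaussian radius $\sigma\Phi^{-1}(p)$ on every input.

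## 1 Introduction

Time-series models can be attacked by retiming their input as well as by changing its values [2]. DTW with a Sakoe–Chiba window [14] measures both kinds of manipulation. Liu, Alpcan, Leckie and Erfani [12] initiated certified anomaly detection under this distance. They sought a defense that wraps any pre-trained detector at little cost in detection performance.

Their method uses the Keogh lower bound to fit a DTW ball inside the $\ell_2$ ball certified by Gaussian smoothing. It thus protects only inputs that the $\ell_2$ certificate already protects, and its radius is zero once the slack of the signal's envelope exceeds the $\ell_2$ radius. For example, $(0,0,Y)$ and $(0,Y,Y)$ are at DTW distance zero, but no fixed additive noise makes them similar for all $Y$.

A defense against such warps must disturb timing. It could discard timing altogether, but that would hide every anomaly of duration or frequency. The central question is **how much timing information a DTW certificate must give up**.

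One might expect an error of order $w$ to suffice, or an error of order $w\sqrt T$ to be forced, as in $\ell_\infty$ smoothing. We show that the answer is $w^{2/3}T^{1/3}$, multiplied by a power of $2^{\log^*T}$. Our contributions are:

- **A tight law for all black-box defenses.** We determine the logarithm of the query complexity of DTW certification up to absolute constants (Theorem 3.4). For fixed $w$, a timing error of $O(w)$ requires exponentially many queries in $T$.
- **A smoothing distribution that attains it.** Its timing error has the optimal order, and its certificate does not depend on the envelope or the number of channels (Theorem 3.3).

## 2 Related Work

**Certified robustness for sequences.** Gaussian smoothing certifies the $\ell_2$ radius $\sigma\Phi^{-1}(p)$ [6, 15], which [12] converts into a DTW radius. Other schemes certify edit distance [9] or norm bounds on deformation parameters [1]. The closest construction that handles warps is the curve hashing of Driemel and Silvestri [8]. Their windowed scheme enlarges the window by $O(D)$ at a cost exponential in $T/D$, and loses a factor of order $D$ in amplitude. For fixed $w$, our exponent is essentially $T/D^3$ and our amplitude loss is constant.

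**Limits of smoothing.** Blum et al. [4] and Yang et al. [17] prove dimension-dependent lower bounds for additive noise against $\ell_p$ attacks. Our lower bound allows input-dependent and adaptive queries.

**Stable interior points.** Several ideas we use come from differential privacy. Recursion on a logarithmic scale is due to Beimel, Nissim and Stemmer [3]. Hiding an instance in random nested intervals follows Bun et al. [5]. Cohen et al. [7] proved that private quasi-concave optimization has error $\tilde\Theta(2^{\log^*n})$. We need Hellinger bounds without lower-order factors and an exponential direct-product bound, and we prove both. A cube root from balancing block length against block count also occurs in private continual release [10].

**Crossing counts.** Our clock is built from integrated level crossings. Such quantities are related to truncated variation [11] and to persistence, whose $\ell_p$ stability is studied in [16].

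## 3 Optimal DTW-Certified Defense in Time-Series Anomaly Detection

### 3.1 Problem Setup

**Detector and notation.** A detector is a measurable map $d:\mathbb R^{T\times C}\to\{0,1\}$, such as a thresholded anomaly score. We write $|\cdot|$ for the Euclidean norm and $\Phi$ for the standard Gaussian CDF. The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide absolute constants. Let $\mathrm{tow}(0)=1$ and $\mathrm{tow}(r+1)=2^{\mathrm{tow}(r)}$. Then $\log^*n$ is the least $r$ with $\mathrm{tow}(r)\ge n$.

**Distances.** An alignment is a path of index pairs from $(1,1)$ to $(T,T)$ with steps $(1,0)$, $(0,1)$ or $(1,1)$. It has window $w$ if all its pairs satisfy $|s-t|\le w$. Windows are integers. Minimizing over these alignments defines

$$\mathrm{DTW}_w(x,x')=\min_\pi\Big(\sum_{(s,t)\in\pi}|x_s-x'_t|^2\Big)^{1/2}.$$

For probability laws, $\mathrm{TV}$ is total variation and $H=(\int(\sqrt p-\sqrt{p'})^2)^{1/2}$ is the Hellinger distance.

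**Threat model.** The attacker knows the detector and the defense. It may replace $x$ by any $x'$ with $\mathrm{DTW}_w(x,x')\le e$, where $w\ge1$.

**Tolerance.** A defense should succeed wherever the base detector tolerates enough distortion. For timing tolerance $D$ and amplitude tolerance $A$, let

$$\mathcal N(x)=\{z:\mathrm{DTW}_D(x,z)\le A\sqrt{TC}\}.$$

In this normalization, Gaussian smoothing certifies an $\ell_2$ radius $e$ with $D=0$ and $A=O(e)$.

**Certified defense goal.** A black-box defense $\mathcal A$ is a randomized algorithm that receives $x$, queries $d$ adaptively, and returns $0$, $1$ or "abstain". For every $d$ we require:

- *Soundness.* If $\mathrm{DTW}_w(x,x')\le e$, then $\Pr[\mathcal A(x)=1]$ and $\Pr[\mathcal A(x')=0]$ do not both exceed $0.1$.
- *Completeness.* If $d$ is constant on $\mathcal N(x)$, then $\mathcal A(x)=d(x)$ with probability at least $0.9$.

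Any procedure that certifies a classifier at radius $e$ with confidence $0.9$, and otherwise abstains, is sound in this sense. Let $Q^*$ be the least worst-case number of queries of a sound and complete defense. It is nonincreasing in $D$. Throughout,

$$\Lambda=2^{\log^*D},\qquad B=\Lambda^2w^2T/D^3 .$$

### 3.2 Theoretical Analysis of DTW-Certified Robustness

Our defense describes a series by a list of values, together with a record of how far along that list each time block lies. We first state two lemmas that make these descriptions stable. We then give the certificate and its optimality.

**Locating a block.** Call nondecreasing functions $q,q'$ *$(\tau,\eta)$-close* if $q'(y)\le q(y+\tau)+\eta$ and $q(y)\le q'(y+\tau)+\eta$ wherever both sides are defined.

**Lemma 3.1 (Locator).** *For each $r\ge0$ there is a randomized rule $Z$ on nondecreasing functions $q:[0,1]\to\mathbb R$ with $q(1)-q(0)\le\mathrm{tow}(r)$ such that $Z(q)\in[q(0)-1,q(1)+1]$ always. For $(\tau,\eta)$-close inputs,*

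$$H(Z(q),Z(q'))\lesssim2^r\tau+\eta .$$

**Measuring progress.** A *track* is a sequence $X_1,\dots,X_n\in\mathbb R^{1+C}$ whose channel $0$ is nondecreasing and whose steps have length at most $3$. Channel $0$ will hold time. Write $\delta_i=X_{i+1,0}-X_{i,0}$, with $\delta_n=0$. Let $\mathrm{osc}_k[s,t]$ be the maximum minus the minimum of channel $k$ on the indices $[s,t]$.

**Lemma 3.2 (Clock).** *Every track can be assigned a clock $0=c_1\le\dots\le c_n$ with the following properties.*

1. *Its steps are at most $1$. Repeating a point repeats its clock value and changes no other value.*
2. *$(\sum_k\mathrm{osc}_k[s,t]^2)^{1/2}\lesssim1+c_t-c_s$.*
3. *Let $X'$ be a track of the same length. Suppose it differs from $X$ by at most $\tau$ in channel $0$ and by $v=(v_i)$ in the other channels, where $\tau,|v|\le\kappa$ and $\kappa$ is below an absolute constant. Put*

$$u_i=c'_i-c_i,\qquad \mu_i=|v_i|^2+\tau^2(\delta_i+\delta_i'),\qquad \nu(y)^2=\sum_{|c_i-y|\le5}\mu_i .$$

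*Then $\nu(y)\lesssim\kappa$, and $|u_s-u_t|\lesssim\nu(y)$ whenever $c_s,c_t\in[y-3,y+3]$.*

**DTW certificate.** Section 3.3 combines these tools into a smoothing distribution.

**Theorem 3.3 (Smoothing that preserves timing).** *There is an absolute constant $K$ with the following property. For $\sigma>0$, $0<\varepsilon\le1$ and $1\le D\le T$, there is a random map $\mathcal S$ on $\mathbb R^{T\times C}$, samplable with polynomially many real operations, such that:*

*(a) The output $z=\mathcal S(x)$ has an alignment with $x$ of window $2D$ along which*

$$z_t=x_s+b_{s,t}+\sigma\zeta_t,\qquad |b_{s,t}|\le K\sigma/\varepsilon^3 .$$

*Each $\zeta_t$ is a standard Gaussian vector, possibly shared by consecutive times. For $\varepsilon=1$ and $\lambda>0$,*

$$\Pr\big[\mathrm{DTW}_{2D}(x,z)>(K+\lambda)\sigma\sqrt{TC}\big]\le\exp(-\lambda^2T/(KD)).$$

*(b) For any detector, let $P(x)=\Pr[d(\mathcal S(x))=1]$. If $\mathrm{DTW}_w(x,x')\le e$, then*

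$$P(x')\ge\Phi\big(\Phi^{-1}(P(x))-e/\sigma\big)-\varepsilon e/\sigma-K\sqrt B. \tag{1}$$

*(c) If $\varepsilon=1$, $D\ge K\Lambda w$ and $\mathrm{DTW}_w(x,x')\le\sigma$, then*

$$1-\mathrm{TV}(\mathcal S(x),\mathcal S(x'))\ge\exp(-K(1+B)).$$

*Proof sketch.* We read the series at random clock times. By Lemma 3.2, an attack may shift the clock substantially overall but distorts it little locally. Random gaps between readings absorb the shift, and Gaussian noise absorbs the remainder. Each of the $\lceil T/D\rceil$ locators adds $O((\Lambda w/D)^2)$ in squared Hellinger distance for the warp, for a total of $O(B)$. Appendix C gives the proof.

For a fixed vote $p=P(x)\in(1/2,1)$, the radius certified by (1) tends to $\sigma\Phi^{-1}(p)$ as $\varepsilon,B\to0$. Our main result shows that no defense has a better dependence on timing.

**Theorem 3.4 (Query complexity of DTW certification).** *There is an absolute constant $K$ such that, whenever $K\Lambda w\le D\le T$ and $A\ge Ke>0$,*

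$$\log(2Q^*)\;\asymp\;1+\frac{4^{\log^*D}\,w^2\,T}{D^3}.$$

*The lower bound holds even for $e=0$, for every finite $A$, and for univariate inputs with two values.*

*Proof sketch.* The upper bound tests independent samples of $\mathcal S(x)$ for unanimity. For the lower bound, each of $\Theta(T/D)$ blocks hides a parameter that takes $k\asymp D/(\Lambda w)$ values. A single warp can move all these parameters by one step. A query in $\mathcal N(x)$ typically reveals information about a constant fraction of them. An expansion argument then bounds the overlap between useful queries at neighboring inputs by $2Q\exp(-\Omega(T/(Dk^2)))$. Soundness forces constant overlap. Appendix D gives the proof.

**Corollary 3.5 (Cube-root law).** *Let $T$ be large, $w\le T^{0.99}$, and $Q_0\le Q\le\exp(T^{0.001})$ for a suitable absolute constant $Q_0$. If $A\ge Ke>0$, the least timing tolerance of a $Q$-query defense is*

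$$D\asymp\left(\frac{4^{\log^*T}\,w^2\,T}{\log Q}\right)^{1/3}.$$

*Proof.* Any $D$ within a constant factor of this value satisfies $K\Lambda w\le D\le T$ and $\log^*D=\log^*T-O(1)$. Apply Theorem 3.4 and the monotonicity of $Q^*$. ∎

### 3.3 DTW-Certified Defense Implementation

**Constructing a sample.** Let $\xi$ have density $\cos^2(\pi y/2)$ on $[-1,1]$, and let $\mathrm{clip}$ denote truncation to $[0,1]$. Rescale amplitudes so that $\sigma=\varepsilon/K_0$, where $K_0$ is a large absolute constant. Set $g=\sigma^{-2}>10$.

1. **Cut.** Independently for each $t$, cut between $t$ and $t+1$ with probability $\sin^2(\frac\pi2\,\mathrm{clip}|x_{t+1}-x_t|)$.

2. **Choose reading times.** In each segment, compute the clock of the track $(t/D,x_t)$, and let $L$ be its last value. Set $S_0=-1$ and $S_j=S_{j-1}+g(3+\xi_j)/2$, with independent copies $\xi_j$ of $\xi$. Stop at the first $S_j>L$.

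3. **Read.** Let $R_0$ be the first sample of the segment. For each $j\ge1$ with $S_j\le L$, set
$$R_j=\int_1^2\max\{x_t:|c_t-S_j|\le\rho\}\,d\rho ,$$
where the maximum is taken channelwise within the segment.

4. **Label.** Label all readings in order, starting from $0$. Labels increase by $1$ within a segment and by $4$ across a cut. Let $\ell(t)$ be the label of the reading $j$ with $S_j\le c_t<S_{j+1}$. Define the nondecreasing position
$$p_t=(\text{first label of the segment})+\sum_{j\ge1}\mathrm{clip}(c_t-S_j)\ \in[\ell(t)-1,\ell(t)].$$

5. **Locate.** Put $t_b=1+bD$, and truncate all time arguments to $[1,T]$. For $0\le b<\lceil T/D\rceil$, independently apply Lemma 3.1 with $r=\log^*(5D)$ to $q_b(y)=p_{\lfloor t_b+yD\rfloor}$. Call the result $Z_b$.

6. **Rebuild.** Add independent $N(0,\sigma^2I)$ noise to each reading. Find the lexicographically first nondecreasing surjection $\iota$ from $\{1,\dots,T\}$ onto the labels such that
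$$\iota(t_b)-2\le Z_b\le\iota(t_{b+1})+1\quad\text{for all }b. \tag{2}$$
Output at time $t$ the noisy reading with label $\iota(t)$.

The map $\ell$ satisfies (2). It is surjective because clock steps are at most $1$. Hence $\iota$ exists, and dynamic programming finds it. The clock and the locators require only sums of elementary areas and integrals of step functions. The output depends only on the labels, the locators and the noisy readings.

**Certifying a prediction.** Predict the majority value of $d(\mathcal S(x))$, and compute a binomial lower confidence bound on its probability as in [6]. Substitute this bound for $P(x)$ in (1), replacing $d$ by $1-d$ for class $0$. Every $e$ that leaves the right side above $1/2$ is certified.

## 4 Conclusion and Limitations

Model-agnostic certification of a warping window $w$ costs a timing resolution of order $(4^{\log^*T}w^2T)^{1/3}$. Randomized smoothing attains this order. Arbitrary defenses with polynomially many queries improve it only by a factor of order $(\log T)^{1/3}$.

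Our constants are large and unoptimized, and we report no experiments. The results do not establish a practical gain at lengths such as $T=50$, and the factor involving $\log^*T$ matters only asymptotically. The lower bound is worst-case and uses square waves of large amplitude. White-box verifiers, or defenses for restricted signal classes, may avoid it. When $B$ is large, our matching defense prevents a wrong answer under attack but may be forced to abstain.

## A Proof of Lemma 3.1

Write $\mathrm{Aff}=\int\sqrt{pp'}=1-H^2/2$. We use the standard inequalities $\mathrm{TV}\le H$ and $1-\mathrm{TV}\ge\mathrm{Aff}^2/2$. Post-processing does not increase $H$ or $\mathrm{TV}$.

**Lemma A.1.** *Suppose two experiments generate a bounded number of variables in sequence. Along every history possible in both, let the distances $H_j$ between successive conditional laws satisfy $\sum_jH_j^2\le\beta$. Then the joint laws satisfy $H^2\le\beta$. If also every $H_j\le1$, then $\mathrm{Aff}\ge\exp(-\beta)$.*

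*Proof.* The joint affinity is $\int\sqrt{p_1p_1'}\,\mathrm{Aff}(\text{rest}\mid\text{first variable})$. By induction it is at least the infimum of $\prod_j(1-H_j^2/2)$ over common histories. Both claims follow. ∎

We need two further facts. The square root of the density of $\xi$ has a derivative of $L^2$ norm $\pi/2$, so

$$H(\rho\xi,\rho\xi+a)\lesssim|a|/\rho. \tag{3}$$

Next, let $f,f'$ be $(\tau,\eta)$-close on an interval of length $\lambda\ge\tau$, each with oscillation at most $\rho$. Then

$$|\operatorname{avg}f-\operatorname{avg}f'|\le\eta+2\rho\tau/\lambda. \tag{4}$$

To see this, take the interval to be $[0,\lambda]$. On $[0,\lambda-\tau]$ use $f'(y)\le f(y+\tau)+\eta$. On the remainder use $f'\le f'(0)+\rho\le f(0)+2\rho+\eta$. Integrate, and then exchange $f$ and $f'$.

**Construction.** For $r=0$, output $\operatorname{avg}q+\xi$. The lemma follows from (3) and (4).

For $r\ge1$, let $\lambda=1/(10r^2)$ and define

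$$W(u)=q(\tfrac12+u)-q(\tfrac12-u),\qquad \hat q(y)=\tfrac14\ln\big(1+W(\lambda+y(\tfrac12-2\lambda))\big).$$

The function $\hat q$ is nondecreasing, with oscillation at most $\mathrm{tow}(r-1)$. Draw $\hat Z=Z(\hat q)$ recursively and set $\rho=\frac12\exp(4\hat Z-4)$. The range guarantee for $\hat Z$ gives

$$\exp(-8)\,(1+W(\lambda))\le2\rho\le1+q(1-\lambda)-q(\lambda). \tag{5}$$

Define

$$m=\operatorname*{avg}_{[1/2-\lambda,\,1/2+\lambda]}q,\qquad a=\operatorname*{avg}_{[0,\lambda]}\max(q,m-2\rho),\qquad b=\operatorname*{avg}_{[1-\lambda,1]}\min(q,m+2\rho),$$

and output $Z=(a+b)/2+\rho\xi$.

**Range.** We have $q(0)\le a\le m\le b\le q(1)$. By (5),

$$b-a\ge\min\{2\rho,\ q(1-\lambda)-q(\lambda)\}\ge2\rho-1 .$$

Thus $Z\in[a-\frac12,b+\frac12]$, as required.

**Stability.** Suppose $\tau\le\lambda$. The functions $W,W'$ are $(\tau,2\eta)$-close, so $\hat q,\hat q'$ are $(2\tau/(1-4\lambda),\eta/2)$-close.

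Fix a value of $\rho$ possible for both inputs. By (5), $\rho\gtrsim1$, and both inputs oscillate by $O(\rho)$ on the central interval. So (4) gives $|m-m'|\lesssim\eta+\rho\tau/\lambda$. The integrands defining $a$ and $b$ oscillate by at most $2\rho$, and are $(\tau,\eta+|m-m'|)$-close to their counterparts. The same bound therefore holds for $|a-a'|$ and $|b-b'|$. By (3), the conditional laws of $Z$ are at distance $O(\eta+\tau/\lambda)$.

Lemma A.1 now gives $H\le\alpha_r\tau+\beta_r\eta$, where

$$\alpha_r=\frac{2\alpha_{r-1}}{1-0.4/r^2}+O(r^2),\qquad \beta_r=\beta_{r-1}/2+O(1).$$

For $\tau>\lambda$ this bound follows from $H\le\sqrt2$. Both $\prod_r(1-0.4/r^2)^{-1}$ and $\sum_r r^22^{-r}$ converge. Hence $\alpha_r\lesssim2^r$ and $\beta_r\lesssim1$. ∎

## B Proof of Lemma 3.2

**Crossing mass.** Fix a channel and levels $\alpha<\beta$. An index is *low* if its value is below $\alpha$, and *high* if its value is above $\beta$. A pair $i<j$ is a *crossing* if one index is low, the other is high, and no index between them is either. Let $m(i,j)$ be twice the area of the set of $(\alpha,\beta)$ for which this happens, summed over channels. It is continuous and piecewise polynomial in the track.

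A *weight* is a function $W(i,j)\in[0,1]$ that does not increase when $[i,j]$ is enlarged. Define

$$V_W=\sum_{i<j}m(i,j)W(i,j),\qquad V[s,t]=\sum_{s\le i<j\le t}m(i,j),\qquad N(s,t)=\sqrt{V[s,t]}.$$

Then $N(i,i+1)=|X_{i+1}-X_i|$. Every pair of levels inside a channel's range is crossed, so $\sum_k\mathrm{osc}_k[s,t]^2\le V[s,t]$. Moreover,

$$N(r,t)\le N(r,s)+N(s,t)\qquad(r\le s\le t). \tag{6}$$

Indeed, for given levels at most one crossing satisfies $r\le i<s<j\le t$. It requires the value at $s$ to lie between the levels, with one level passed on each side of $s$. In channel $k$, such levels have area at most $\mathrm{osc}_k[r,s]\,\mathrm{osc}_k[s,t]$. By Cauchy–Schwarz these crossings have total mass at most $2N(r,s)N(s,t)$, which proves (6).

**Stability of the mass.** Let $W$ be a fixed weight supported on pairs inside an interval $I$ with $N(I)\lesssim1$. For tracks as in part 3, we claim

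$$|V_W(X)-V_W(X')|\lesssim\Big(\sum_{i\in I}\mu_i\Big)^{1/2}\lesssim\kappa. \tag{7}$$

First consider an amplitude channel with distinct values $z_l$. Its contribution is $V=2\iint n(\alpha,\beta)$, where $n$ is the total weight of the crossings. Let $J_l(\alpha)$ be the change in $n$ when $\beta$ decreases past $z_l$, making $l$ high.

If $l$ lay inside a crossing, that crossing is replaced by a shorter one. Otherwise at most two crossings appear and none disappears. Hence $0\le J_l\le2$. Also $n(\alpha,\beta)=\sum_{z_l>\beta}J_l(\alpha)$. With $a_l=\int_{\alpha<z_l}J_l$, it follows that

$$V=2\sum_l\int_{\alpha<z_l}(z_l-\alpha)J_l(\alpha)\,d\alpha\ge\tfrac12\sum_la_l^2 .$$

Making $l$ low defines $b_l\ge0$ symmetrically, with $V\ge\frac12\sum_lb_l^2$. Since $\partial V/\partial z_l=2(a_l-b_l)$, we obtain $|\nabla V|^2\le16V$. This inequality adds over the amplitude channels. The square root of their total contribution is therefore $2$-Lipschitz, and it depends only on the entries in $I$. This proves their part of (7).

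Channel $0$ is monotone, so it contributes $\sum_{i,j}\delta_i\delta_jW_{ij}$, where $W_{ij}=W(\min(i,j),\max(i,j)+1)$. The difference between the two tracks is

$$\sum_j(\delta_j+\delta'_j)\sum_i(\delta_i-\delta_i')W_{ij}.$$

For fixed $j$, the sequence $W_{ij}$ is unimodal. Extended by zero, it has variation at most $2$. Summation by parts bounds the inner sum by $2\tau$ in absolute value. Finally, $\sum_{j\in I}(\delta_j+\delta_j')\lesssim1$, so this sum is at most a constant times its square root. This proves (7).

**The clock.** Set

$$W(i,j)=\mathrm{clip}(17-V[i,j]),\qquad c_t=\frac1{64}\sum_{i<j\le t}m(i,j)W(i,j).$$

*Part 1.* Repeating a point preserves all crossings and their weights. A crossing starts at the last copy of a point and ends at the first copy of another. This proves the statement about repetition.

For $s\le t$, let $r$ be the least index with $N(r,s)\le5$. Pairs with $i<r$ and $j>s$ have weight zero. Writing $W_I$ for the restriction of $W$ to pairs in $I$, we get

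$$64(c_t-c_s)=V_{W_{[r,t]}}-V_{W_{[r,s]}}\le(5+N(s,t))^2. \tag{8}$$

Thus clock steps are at most $1$. Applied to the pair $r\le s$, this inequality also gives $c_s-c_r<2$.

*Part 2.* Using (6), greedily split $[s,t]$ into pieces that share endpoints and have $1<N\le4$, followed by a piece with $N\le1$. Inside each full piece all weights equal $1$, so the piece advances the clock by at least $1/64$. Hence $N(s,t)\le256(c_t-c_s)+1$.

*Part 3.* The preceding bound shows that the indices defining $\nu(y)$ form an interval with $N\lesssim1$. So $\nu(y)\lesssim\kappa$, as in (7). That interval contains $[r,t]$.

If $r>1$, then $5<N(r-1,s)\le8$, and (7) gives $V'[r-1,s]>17$. The identity in (8) therefore holds for $X'$ with the same $r$ and its own weights $W'$. Changing the masses with $W$ fixed changes this expression by $O(\nu(y))$, by (7). On $[r,t]$, (7) also gives $|W-W'|\lesssim\nu(y)$ and $V'[r,t]\lesssim1$. Changing the weights thus costs another $O(\nu(y))$. ∎

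## C Proof of Theorem 3.3

We use the units of Section 3.3. Until the conclusions are drawn, implicit constants do not depend on $K_0$ or $g$.

### C.1 Distortion

Both $\ell$ and $\iota$ satisfy (2). For a time $s$, consider the first block that starts at or after $s$. It gives

$$\ell(s)\le\iota(s+2D)+3,\qquad \iota(s)\le\ell(s+2D)+3 .$$

If there is no such block, then $s+2D\ge T$ and both inequalities are immediate.

Since $\iota$ is nondecreasing and onto the labels, each set

$$I_s=\{t:|s-t|\le2D,\ |\ell(s)-\iota(t)|\le3\}$$

is a nonempty interval. Its endpoints are nondecreasing in $s$. By symmetry these intervals cover $\{1,\dots,T\}$. Walking to the end of $I_s$ in each row $s$ therefore gives an alignment of window $2D$.

Labels within distance $3$ belong to the same segment. By Lemma 3.2(2), $x_s$ is within $O(g)$ of the reading labelled $\iota(t)$ for every aligned pair. Since $g=K_0^3\sigma/\varepsilon^3$, this proves the first claim of (a).

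Condition on everything except the Gaussian noise. Let $n_j$ count the aligned pairs that use label $j$. Then $\sum_j n_j\le2T$, and Lemma 3.2(2) for channel $0$ gives $n_j\lesssim gD$. The function $(\sum_jn_j|\zeta_j|^2)^{1/2}$ has mean at most $\sqrt{2TC}$ and is $O(\sqrt{gD})$-Lipschitz. For $\varepsilon=1$, $g$ is constant, and Gaussian concentration proves the tail bound.

### C.2 Comparing two inputs

Put $\kappa=1/K_0$ and $\tau=w/D$. We may assume $e\le\kappa$ and $\Lambda\tau\le\kappa$. These hold in (c) when $K\ge K_0$. If either fails in (b), the right side of (1) is nonpositive, because $\varepsilon/\sigma=K_0$ and $\sqrt B\ge\Lambda\tau$.

Expand the sequences $(s/D,x_s)$ and $(t/D,x_t')$ along an optimal alignment. Copies of a point are never separated by a cut, and they receive the same clock value. Expansion therefore does not change the law of the readings, labels or positions. The expanded sequences have a common index $i$ and satisfy $|v|\le e$, so

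$$\mu^2:=\sum_i\mu_i\le e^2+2\tau^2T/D\le e^2+2B .$$

We compare the random choices in order.

**Cuts.** Bernoulli laws with parameters $\sin^2\theta$ and $\sin^2\theta'$ are at Hellinger distance at most $|\theta-\theta'|$. Cut $i$ therefore has distance $O(|v_i|+|v_{i+1}|)$. Each is $O(\kappa)$, and their squares sum to $O(e^2)$.

Fix a cut pattern possible for either input. Within its segments, both inputs have amplitude steps at most $1+2\kappa$. Both are thus tracks, and Lemma 3.2 applies.

**Reading times.** In one segment, set $U(y)=u_{\max\{i:c_i\le y\}}$ for $y\ge0$, and $U(y)=0$ for $y<0$. Define

$$h(y)=\int_y^{y+1}U,\qquad \varphi(y)=y+h(y).$$

Then $\varphi(-1)=-1$ and $\varphi(L)=L'$. Lemma 3.2(3) gives

$$|h'(y)|\lesssim\nu(y)\lesssim\kappa,\qquad |u_i-h(y)|\lesssim\nu(y)\quad\text{if }y\in[0,L],\ |c_i-y|\le3. \tag{9}$$

In particular, $\varphi'\in[\frac12,2]$ almost everywhere. We write the reading times of $x'$ as $\varphi(S_j)$ and compare the resulting laws of $(S_j)$. Both runs now stop at the first $S_j>L$, so equal histories produce equal labels.

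Let $\psi^2$ be the density of a gap. The function $\psi$ is supported on $[g,2g]$, is $O(g^{-1/2})$, and is $O(g^{-3/2})$-Lipschitz. Given $S_{j-1}=s$, the two square-root densities of $S_j$ are

$$\psi(y-s)\qquad\text{and}\qquad\psi\big(y-s+h(y)-h(s)\big)\sqrt{1+h'(y)} .$$

Both are supported in $[s,s+4g]$. There, $|h(y)-h(s)|^2\le4g\int_s^{s+4g}h'^2$. Consequently

$$H_j^2\lesssim\frac1g\int_s^{s+4g}h'^2\lesssim\kappa^2 .$$

Along a common history these intervals have bounded overlap. The sum of $\int\nu^2$ over all segments is at most $10\mu^2$. The squared distances of the reading times therefore sum to $O(\mu^2)$.

We record two bounds for the run on $x$. Summing over all readings with $j\ge1$ in all segments,

$$\sum_j\nu(S_j)^2\le\mu^2,\qquad \mathbb E\sum_j\nu(S_j)^2\lesssim\mu^2/g. \tag{10}$$

The first holds because gaps exceed $10$. For the second, $S_j$ has conditional density at most $2/g$ on $[S_{j-1}+g,S_{j-1}+2g]$, and these intervals have disjoint interiors.

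**Readings.** Let $y=S_j\in[0,L]$. By (9), every index satisfies

$$c_i'-\varphi(y)=c_i-y+O\big(\kappa(1+|c_i-y|)\big).$$

If $|c_i-y|>3$, then $c_i'-\varphi(y)$ has the same sign as $c_i-y$ and magnitude above $2$. For the remaining indices, the error is at most some $\eta\lesssim\nu(y)$, with $\eta\le\frac12$.

For $\rho\in[1,2]$, the window of radius $\rho$ for $x'$ thus lies between the windows of radii $\rho-\eta$ and $\rho+\eta$ for $x$. All these windows are nonempty. The window maximum is monotone in the radius, so integrating over $\rho$ gives, in channel $k$,

$$|R'_{jk}-R_{jk}|\le\max_{|c_i-y|\le3}|v_{ik}|+\eta\cdot\mathrm{osc}_k\{i:|c_i-y|\le3\}.$$

Sum the squares over channels and use Lemma 3.2(2). This yields

$$|R'_j-R_j|\lesssim\nu(S_j)\qquad(j\ge1). \tag{11}$$

The readings $R_0$ of all the segments together differ by at most $|v|\le e$.

**Locators.** The same estimates show that $p'_i=p_i$ unless $|c_i-S_j|\le3$ for some reading with $j\ge1$. That reading is unique, and then $|p'_i-p_i|\lesssim\nu(S_j)$.

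Let $\eta_b$ be the largest $|p_i'-p_i|$ among aligned pairs with either time in $[t_b,t_{b+1}]$. Aligned times differ by at most $w$, so $q_b$ and $q_b'$ are $(\tau,\eta_b)$-close. By Lemma 3.2(2) for channel $0$, the indices near one $S_j$ span $O(D)$ time steps. They affect $O(1)$ blocks, and (10) gives $\sum_b\eta_b^2\lesssim\mu^2$.

By Lemma 3.1, locator $b$ has distance $O(\Lambda\tau+\eta_b)=O(\kappa)$. The squares sum to $O(B+\mu^2)$.

### C.3 Conclusions

Let $\omega$ collect the cuts, reading times and locators, and let $\pi,\pi'$ be its two laws. For large $K_0$, Lemma A.1 gives

$$H(\pi,\pi')\lesssim e+\sqrt B,\qquad \mathrm{Aff}(\pi,\pi')\ge\exp(-O(e^2+B)). \tag{12}$$

Given $\omega$, both runs apply the same function to their noisy readings.

*Proof of (c).* On common histories, (10) and (11) give $|R-R'|^2\lesssim e^2+B$. The conditional Gaussian laws have affinity $\exp(-|R-R'|^2/(8\sigma^2))$. Here $\sigma=1/K_0$ is constant. Together with (12), the total affinity is at least $\exp(-O(1+B))$. Now use $1-\mathrm{TV}\ge\mathrm{Aff}^2/2$.

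*Proof of (b).* Let $G_\omega(R)$ be the probability, over the Gaussian noise, that the detector returns $1$. The Gaussian smoothing inequality [6, 15] states that

$$G_\omega(R'')\ge\Phi\big(\Phi^{-1}(G_\omega(R))-|R''-R|/\sigma\big)\quad\text{for all }R,R''.$$

In particular, $G_\omega$ is $1/\sigma$-Lipschitz.

Form $R''$ by taking each segment's first reading from $R'$ and all other readings from $R$. Then $|R''-R|\le e$. By (10) and (11), $\mathbb E_\pi|R'-R''|\lesssim\mu/\sqrt g=\sigma\mu$. The map $p\mapsto\Phi(\Phi^{-1}(p)-e/\sigma)$ is convex, so Jensen's inequality gives

$$\mathbb E_\pi G_\omega(R')\ge\Phi\big(\Phi^{-1}(P(x))-e/\sigma\big)-O(\mu).$$

Replacing $\pi$ by $\pi'$ turns the left side into $P(x')$ and costs at most $H(\pi,\pi')$. The total error is $O(e+\sqrt B)$. For large $K_0$ and $K$, this is at most $K_0e+K\sqrt B=\varepsilon e/\sigma+K\sqrt B$. ∎

## D Proof of Theorem 3.4

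### D.1 Upper bound

Use Theorem 3.3 with $\varepsilon=1$, $\sigma=e$ and timing parameter $\lfloor D/2\rfloor$. By (c), there is $\gamma=\exp(-O(1+B))$ such that $(1-P(x))+P(x')\ge\gamma$ whenever $\mathrm{DTW}_w(x,x')\le e$.

Query $Q=\lceil6/\gamma\rceil$ independent samples of $\mathcal S(x)$. Return their common label if they agree, and abstain otherwise. At least one of $P(x)^Q$ and $(1-P(x'))^Q$ is at most $(1-\gamma/2)^Q<0.1$. This proves soundness.

Since $\Lambda w\le D\le T$, we have $\log Q\lesssim T/D$. Take $\lambda$ to be a large constant in (a). By a union bound, all samples lie in $\mathcal N(x)$ with probability at least $0.9$. This proves completeness.

### D.2 Lower bound

Fix a defense with at most $Q$ queries. Completeness forces $Q\ge1$. If $T<5D$, then $B\le5$ and there is nothing to prove. Assume $T\ge5D$.

**Step 1: soundness forces overlap.** Let $\mu_x$ be the expected counting measure of the queries at input $x$ with detector $\mathbf 1_{\mathcal N(x)}$, restricted to $\mathcal N(x)$. Let $\mu^0_x$ be the expected counting measure of the queries at $x$ with the zero detector. Both have mass at most $Q$. If $\mathrm{DTW}_w(x,x')=0$, then every measurable set $E$ satisfies

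$$\mu_x(E^c)+\mu^0_{x'}(E)\ge0.8. \tag{13}$$

To prove this, use the detector $\mathbf 1_{E\cap\mathcal N(x)}$. Runs with the same coins agree until a query receives different answers. By completeness for the two reference detectors, the defense returns $1$ at $x$ with probability at least $0.9-\mu_x(E^c)$. It returns $0$ at $x'$ with probability at least $0.9-\mu_{x'}^0(E)$. Soundness gives (13).

**Step 2: doubling a multiset.** Write $[n]=\{1,\dots,n\}$. Call two multisets in $[n]$ of equal size *adjacent* if, for every $y$, their numbers of elements at most $y$ differ by at most $1$. Call $y$ *interior* to a multiset $a$ if $\min a\le y\le\max a$.

Set $n_0=2$ and $n_{j+1}=2^{(j+6)n_j}$. At level $j$, draw nested intervals

$$[n_{j+1}]=I_1\supset I_2\supset\dots\supset I_{n_j}.$$

Each is chosen uniformly among the $2^{j+6}$ equal parts of its predecessor. Encode a multiset in $[n_j]$ by replacing each element $i$ with the two endpoints of $I_i$. Decode a point $y\in[n_{j+1}]$ as $\max\{i:y\in I_i\}$.

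Encoding doubles the size and preserves adjacency. Indeed, each prefix count of the encoding of $a$ equals either a prefix count of $a$, or $2|a|$ minus one. The prefix and the case depend only on the intervals and the threshold.

A point interior to the encoding lies in $I_{\min a}$. It therefore decodes to a point interior to $a$, unless $\max a<n_j$ and it lies in $I_{\max a+1}$. The encoding depends only on $I_1,\dots,I_{\max a}$, which we call *visible*.

Let $r$ be the largest index with $n_r\le D$. The numbers $v_j=2(j+7)n_j$ satisfy $v_0=28$ and $v_{j+1}\le2^{v_j}$. Hence $\mathrm{tow}(j+1)\le n_j\le\mathrm{tow}(j+4)$, and so $\Lambda/32\le2^r\le\Lambda$. Set

$$k=\Big\lceil\frac{3D}{2^rw}\Big\rceil,\qquad m=\Big\lfloor\frac T{5D}\Big\rfloor,\qquad M=4k .$$

Then $3D\le2^rkw\le4D$ and $m/k^2\gtrsim B$.

**Step 3: the hard inputs.** On the cycle $\mathbb Z_M$, define $\theta(u)=\min(u,k)$ and $\theta(u+2k)=k-\theta(u)$ for $0\le u<2k$. This function changes by at most $1$ per step. It takes each of the values $0$ and $k$ on at least a quarter of the cycle. Let $a(u)$ be the multiset with $\theta(u)$ twos and $k-\theta(u)$ ones.

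For $u\in\mathbb Z_M^m$, encode each $a(u_b)$ through levels $0,\dots,r-1$. The intervals are independent across blocks and levels, and are the same for all $u$. This gives a multiset $a_b$ of size $2^rk$ in $[n_r]$.

Block $b$ of the series $x(u)$ consists of $n_r$ constant runs. Run $i$ has length

$$1+w\cdot(\text{multiplicity of }i\text{ in }a_b).$$

Every block has length $n_r+2^rkw\le5D$. Concatenate the $m$ blocks and extend the last run to time $T$. Throughout the series, runs alternate between $0$ and a value $Y>2A\sqrt{TC}$ in the first channel. Other channels are zero.

Call $u,u'$ *neighbors* if they differ by at most $1$ in every coordinate. Their encoded multisets are adjacent, so corresponding run boundaries differ by at most $w$. Align corresponding runs, first diagonally and then along the longer run. This shows $\mathrm{DTW}_w(x(u),x(u'))=0$.

**Step 4: useful queries reveal the parameters.** Given any series $z$, threshold its first channel at $Y/2$ and number the resulting runs. For block $b$, take the number of the run at local time $2D$, subtract $(b-1)n_r$, and truncate to $[n_r]$. Decode the result through all levels. This defines $\mathrm{Dec}(z)\in\{1,2\}^m$, which depends on the intervals but not on $u$.

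Suppose $z\in\mathcal N(x(u))$. In an optimal alignment, matched values differ by less than $Y/2$. Matched times therefore have equal run numbers. Local time $2D$ is matched to a local time in $[D,3D]$. In $x(u)$, run $\min a_b$ starts by local time $n_r\le D$, and run $\max a_b$ ends after local time $3D$. So the extracted run number is interior to $a_b$.

Fix $u$ and condition on all visible intervals. This fixes $x(u)$ and $\mu_{x(u)}$, while the remaining choices stay independent and uniform. Fix $z\in\mathcal N(x(u))$. The point to be decoded at level $j$ depends only on $z$ and the higher levels. It lies in the first invisible interval of level $j$ with probability at most $2^{-j-6}$. Thus $\mathrm{Dec}(z)_b$ fails to be interior to $a(u_b)$ with probability at most $1/32$, independently across blocks.

For $y\in\{1,2\}^m$, let

$$G_y=\{u:\ y_b\text{ is interior to }a(u_b)\text{ for at least }0.9m\text{ blocks}\}.$$

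Averaging over the intervals, define

$$f_u(y)=\mathbb E\,\mu_{x(u)}(\mathrm{Dec}=y),\qquad f^0_u(y)=\mathbb E\,\mu^0_{x(u)}(\mathrm{Dec}=y).$$

A sum of $m$ independent indicators exceeds its mean by $tm$ with probability at most $\exp(-2t^2m)$ [13]. It follows that

$$\sum_{y:\,u\notin G_y}f_u(y)\le Q\exp(-m/110),\qquad \frac{|G_y|}{M^m}\le\exp(-m/25). \tag{14}$$

The first bound comes from integrating the decoding estimate against $\mu_{x(u)}$. The second holds because a fixed $y_b$ is interior for at most three quarters of the values of $u_b$.

For neighbors $u,u'$, apply (13) to $E=\mathrm{Dec}^{-1}\{y:f^0_{u'}(y)\le f_u(y)\}$ and average over the intervals. This gives

$$\sum_y\min\{f_u(y),f^0_{u'}(y)\}\ge0.8. \tag{15}$$

**Step 5: expansion.** Let $\Pi$ be the random walk on $\mathbb Z_M^m$ that independently adds $-1,0,1$ to each coordinate with probabilities $\frac14,\frac12,\frac14$. It is self-adjoint for the uniform probability measure, which we use for all norms and inner products.

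In one coordinate its eigenvalues are $\cos^2(\pi j/M)\le\exp(-\pi^2j^2/M^2)$, where $|j|\le M/2$. Put $t=M^2$. After $2t$ steps, each one-coordinate transition probability is at most

$$\frac1M\sum_{j\in\mathbb Z}\exp(-2\pi^2j^2)\le\frac{\exp(1/50)}M .$$

For $F\ge0$ supported on $G_y$, Cauchy–Schwarz and (14) give

$$\langle F,\Pi^{2t}F\rangle\le\exp(m/50)\,(\mathbb EF)^2\le\exp(-m/50)\,\|F\|^2 .$$

Jensen's inequality for the spectral measure of $F$ then yields

$$\|\Pi F\|\le\exp(-m/(100t))\,\|F\|. \tag{16}$$

Set $F_y(u)=\sqrt{f_u(y)}\,\mathbf 1[u\in G_y]$ and $F^0_y(u)=\sqrt{f^0_u(y)}$. Both $\sum_y\|F_y\|^2$ and $\sum_y\|F_y^0\|^2$ are at most $Q$. Average (15) over a uniform $u$ and one step of $\Pi$, and use $\min(a,b)\le\sqrt{ab}$. By (14), (16) and Cauchy–Schwarz,

$$0.8\le Q\exp(-m/110)+\sum_y\langle\Pi F_y,F_y^0\rangle\le2Q\exp\Big(-\frac m{1600k^2}\Big).$$

Since $m/k^2\gtrsim B$ and $Q\ge1$, we conclude that $\log(2Q)\gtrsim1+B$. ∎
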